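\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Hy}{\mathcal H}
\newcommand{\Set}{\mathcal S}
\newcommand{\T}{^\top}
\newcommand{\one}{\bm 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{Piecewise Polynomial Lyapunov Functions for Nonlinear Compartmental Systems: Degree Versus Number of Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonlinear compartmental systems with $n\geq 3$ compartments whose system matrix stays in a compact set of nonsingular compartmental matrices.
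We ask how many polynomial pieces of degree at most $d$ are needed to build a continuous, exponentially decaying Lyapunov function on the states of total mass at most one.
An explicit autonomous system is given that needs at least $(1+1/d)^{n-1}/n$ pieces, for every $d$.
For $d=1,2,3$ this is optimal up to a factor polynomial in $n$, so the worst case takes about $2^n$ linear, $(3/2)^n$ quadratic, or $(4/3)^n$ cubic pieces.
For all $d\leq n/(2\log_2 n)$, the worst-case number of pieces is $2^{\Theta(n/d)}$.
\end{abstract}

\section{Introduction}
Models of traffic, of epidemics, and of drug transport often track a substance that moves among finitely many compartments and may leak to the environment \cite{jacquez93}.
Without inflow, the total mass of such a system never grows.
It stalls, however, whenever the leaking compartments are empty, so a different Lyapunov function is needed to certify exponential decay.
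This note determines how complicated that function must be in the worst case.

The simplest candidates are linear.
Wiersdalen \emph{et al.} \cite{wiersdalen} show that a bounded set of compartmental matrices has a common linear Lyapunov function exactly when, under one fixed numbering, every compartment drains downstream at a rate bounded away from zero.
They also prove a converse theorem: for bounded compartmental perturbations of a fixed matrix that create no new connections, attractivity of the origin implies that a linear Lyapunov function exists.
For switched compartmental systems, Valcher and Zorzan characterize stability under arbitrary switching \cite{valcher16} and give a test for a common linear Lyapunov function \cite{valcher19}.

When linear functions fail, it is customary to raise the degree or to glue several pieces together.
For general switched linear systems, neither the degree nor the number of pieces can be bounded in terms of the dimension \cite{mason06,ahmadi16}, and this remains true for arbitrary continuous piecewise polynomial functions \cite[Theorem 4.9]{mason23}.
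Those results use systems of fixed dimension that approach instability.
They give no growth rate in the dimension, and their examples are not compartmental.
Obstructions for a single polynomial are known for consensus algorithms \cite{olshevsky08} and for polynomial vector fields \cite{zhao26}.

Our contribution is a pair of matching bounds for compartmental systems whose connections may change with time and state.
They show how far the converse theorem of \cite{wiersdalen} extends.
If the system matrix stays in a compact set of nonsingular matrices, a number of pieces depending only on the dimension still suffices, in contrast with \cite{mason23}.
For each fixed degree, however, that number is exponential in the dimension.

Section~\ref{sec:systems} fixes the class of systems and of Lyapunov functions.
The lower bound is stated in Section~\ref{sec:lower} and the matching converse theorem in Section~\ref{sec:upper}.
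Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes.
The proofs are collected in the Appendix.

\textit{Notation:}
Let $[n]:=\{1,\dots,n\}$ and $\R^n_+:=[0,+\infty)^n$.
The unit vectors are $e_1,\dots,e_n$, and $\one$ is their sum.
Gradients are row vectors.
We write
\[
\Set_n:=\{q\in\R^n_+:|q|_1\leq 1\},\qquad \Delta:=\{q\in\R^n_+:|q|_1=1\}.
\]
The \emph{support} of $q$ is $\{j:q_j\neq0\}$.
For nonempty $S\subset[n]$, the face $\Delta_S$ consists of the points of $\Delta$ with support contained in $S$.
For a continuous function $g$ on a compact set $K$, let $\osc_K g:=\max_K g-\min_K g$.

\section{Compartmental Systems}\label{sec:systems}
For $F\in\R^{n\times n}$, put $F_{0j}:=-\sum_{i=1}^nF_{ij}$.
The matrix $F$ is \emph{compartmental} if $F_{ij}\geq0$ for all $j\in[n]$ and $i\in\{0,\dots,n\}\setminus\{j\}$.
We call $F_{ij}$ the \emph{rate} of the arc $j\to i$, where $0$ stands for the environment.
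The systems of interest are
\begin{equation}\label{eq:C}\tag{C}
\dot x(t)=f(t,x(t))\,x(t).
\end{equation}

\begin{assumption}\label{A1}
The function $f$ is continuous on $[0,+\infty)\times\R^n_+$ and takes its values in a compact set $\F$ of nonsingular compartmental matrices.
For each $\xi\in\R^n_+$, system \eqref{eq:C} has a unique solution $\phi(\cdot,\xi):[0,+\infty)\to\R^n_+$ with $\phi(0,\xi)=\xi$.
\end{assumption}

The matrices in $\F$ need not share any arc, nor any leaking compartment.

\begin{definition}\label{def:lyap}
Let $\mathcal X$ be one of the forward invariant sets $\Set_n$ and $\R^n_+$.
A continuous function $V:\mathcal X\to\R$ is
\begin{itemize}
\item a \emph{Lyapunov function} for \eqref{eq:C} on $\mathcal X$ if $V(0)=0$, $V>0$ elsewhere, and for some $\lambda>0$,
\begin{equation}\label{eq:decay}
V(\phi(t,\xi))\leq e^{-\lambda t}V(\xi),\qquad t\geq0,\ \xi\in\mathcal X;
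\end{equation}
\item of \emph{type} $(N,d)$ if there are polynomials $P_1,\dots,P_N$ of degree at most $d$, called \emph{pieces}, such that $V(q)\in\{P_1(q),\dots,P_N(q)\}$ for all $q\in\mathcal X$.
\end{itemize}
\end{definition}

The functions of type $(N,d)$ are those studied in \cite[Theorem 4.9]{mason23}.
They include maxima, minima, and all max--min combinations of $N$ polynomials.
Neither convexity nor homogeneity is required, and a piece may be used on any number of regions.
The linear Lyapunov functions of \cite{wiersdalen} are of type $(1,1)$.

\begin{definition}
Let $N(n,d)$ be the least $N$ such that every system \eqref{eq:C} with $n$ compartments that satisfies Assumption~\ref{A1} has a Lyapunov function of type $(N,d)$ on $\Set_n$.
\end{definition}

That $N(n,d)$ is finite is part of Theorem~\ref{thm:upper} below.

\section{Main Results}\label{sec:main}

\subsection{A Lower Bound on the Number of Pieces}\label{sec:lower}
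Fix $n\geq3$ and set $\epsilon:=2^{-21n}$.
For distinct $h,i\in[n]$, define the compartmental matrix
\begin{equation}\label{eq:A}
A^{hi}:=\big((1-\epsilon)e_h+\epsilon e_i\big)\one\T-I-e_ie_i\T .
\end{equation}
It sends almost all moving mass to a hub $h$ and a small share to $i$, the only compartment that leaks.

The small rate $\epsilon$ can be avoided at the price of more compartments.
Let $B^{hi}$ be the compartmental matrix of order $22n$ with the following arcs, all of rate one:
\begin{equation}\label{eq:B}
\begin{gathered}
j\to n+1\ \ (1\leq j\leq n),\qquad k\to k+1\ \ (n<k<22n),\\
k\to h\ \ (n<k\leq 22n),\qquad 22n\to i,\qquad i\to0 .
\end{gathered}
\end{equation}
Each added compartment passes half of its outflow on and returns the other half to the hub.
This chain is modeled on the matrix $g_n(1,1)$ of \cite{wiersdalen}.

We now let the state select the pair $(h,i)$.
List the $m:=n(n-1)$ pairs as $(h_l,i_l)$, $0\leq l<m$, and put
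\[
\ell(x):=\sum_{j=1}^n jx_j,\qquad
\theta(s):=\Big|\frac1m\sum_{k=0}^{m-1}e^{2\pi\sqrt{-1}\,ks}\Big|^2 .
\]
The Fej\'er kernel $\theta$ is a nonnegative trigonometric polynomial of period one, with $\theta(0)=1$ and $\sum_l\theta(s-l/m)=1$.
Define
\begin{equation}\label{eq:f}
f_A(x):=\sum_{l=0}^{m-1}\theta\Big(\frac{2\ell(x)}{\epsilon}-\frac lm\Big)A^{h_li_l},\qquad x\in\R^n,
\end{equation}
and define $f_B$ on $\R^{22n}$ by the same formula with $B$ in place of $A$.

\begin{theorem}\label{thm:lower}
Let $n\geq3$.
The autonomous, real-analytic systems $\dot x=f_A(x)x$ and $\dot x=f_B(x)x$ satisfy Assumption~\ref{A1}.
Let $d\geq1$, and suppose that the first has a Lyapunov function of type $(N,d)$ on $\Set_n$, or that the second has one on $\Set_{22n}$.
Then
\begin{equation}\label{eq:lower}
N\geq\frac1n\Big(1+\frac1d\Big)^{n-1}.
\end{equation}
\end{theorem}

The bound holds however small the rate $\lambda$ in \eqref{eq:decay} is.
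The reason is that a piece used near a face $\Delta_S$ must be almost constant along that face, but not along any larger face.
A polynomial of degree $d$ can behave in this way on at most $d^t$ faces of codimension $t$ through a given vertex.

\begin{remark}\label{rem:switched}
The rapid oscillation in \eqref{eq:f} serves only to produce a single autonomous system.
The same proof gives \eqref{eq:lower} for any common Lyapunov function of the $n(n-1)$ linear systems $\dot x=B^{hi}x$, whose rates are all zero or one.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} is not a local statement.
Since $f_A(0)$ is nonsingular, a linear Lyapunov function exists near the origin, and likewise for $f_B$.
\end{remark}

\subsection{A Matching Converse Theorem}\label{sec:upper}
A \emph{hypergraph of rank at most $d$} is a collection $H$ of nonempty subsets of $[n]$, called edges, each with at most $d$ elements.
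A set is \emph{independent} in $H$ if it contains no edge.
It is \emph{maximal independent} if, in addition, no proper superset is independent.

\begin{definition}
A family $\Hy$ of hypergraphs of rank at most $d$ is a \emph{$(k,d)$-cover} if every $k$-element subset of $[n]$ is maximal independent in some $H\in\Hy$.
The cover is \emph{strong} if no $H\in\Hy$ has an independent set with more than $k$ elements.
\end{definition}

The next proposition turns covers into Lyapunov functions, with one piece per hypergraph and one more.

\begin{proposition}\label{prop:cover}
Let $n\geq2$, let $\F\subset\R^{n\times n}$ be a compact set of nonsingular compartmental matrices, and let $\Hy_k$ be a $(k,d)$-cover for $k=1,\dots,n-1$.
Then there is a function $V$ of type $(1+\sum_k|\Hy_k|,\,d)$, positively homogeneous of degree $d$, that is a Lyapunov function on $\R^n_+$ for every system satisfying Assumption~\ref{A1} with this $\F$.
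Its pieces are homogeneous polynomials of degree $d$.
If all the covers are strong, then $V$ can be taken to be the maximum of its pieces.
\end{proposition}

Choosing small covers gives the converse theorem.

\begin{theorem}\label{thm:upper}
Consider \eqref{eq:C} with Assumption~\ref{A1} and $n\geq2$.

i) For $1\leq d\leq n$, there is a Lyapunov function on $\R^n_+$ of type $(N,d)$ with $N\leq n^2\,2^{126n/d}$.

ii) For $d\in\{1,2,3\}$, there is a Lyapunov function on $\R^n_+$ that is the maximum of at most $3n^2(1+1/d)^n$ homogeneous polynomials of degree $d$.

In both cases the function is positively homogeneous of degree $d$ and depends on the system only through $\F$.
\end{theorem}

By homogeneity and \eqref{eq:decay}, the null solution is exponentially stable on $\R^n_+$ under Assumption~\ref{A1}.
In particular, this applies to the systems of Theorem~\ref{thm:lower}.
For switching among finitely many modes, compare \cite{valcher16}.

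\begin{corollary}\label{cor}
If $n\geq3$ and $d\in\{1,2,3\}$, then
\[
\frac1{2n}\Big(1+\frac1d\Big)^n\leq N(n,d)\leq3n^2\Big(1+\frac1d\Big)^n .
\]
If $n\geq4$ and $1\leq d\leq n/(2\log_2n)$, then
\[
\frac{n}{4d}\leq\log_2N(n,d)\leq\frac{127\,n}{d}.
\]
\end{corollary}

\begin{remark}
For $d\leq3$, maxima of polynomials are therefore as economical in the worst case as arbitrary continuous gluings, up to a factor polynomial in $n$.
The function in part \emph{i)} of Theorem~\ref{thm:upper} is not claimed to be a maximum, and the constant $126$ has not been optimized.
\end{remark}

\section{Numerical Example}\label{sec:example}
Let $n=3$, and let $\F$ be the convex hull of the six cascades $j\to h\to i\to0$ with unit rates, where $\{j,h,i\}=\{1,2,3\}$.
There is no common linear Lyapunov function $v\T q$, because the states $e_j$ would force $v_j>v_h$ for all $j\neq h$.
The construction behind Proposition~\ref{prop:cover} with $d=1$ suggests one piece for each vertex and each edge of $\Delta$:
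\[
V(q):=\max_{1\leq j\leq3}\ \max\big\{\,|q|_1+3q_j,\ \ 3|q|_1-9q_j\,\big\}.
\]
To check this function, it suffices by symmetry and homogeneity to take $q\in\Delta$ with $q_1\geq q_2\geq q_3$, and to consider one cascade at a time.

If the piece $|q|_1+3q_1$ attains the maximum, then $q_1-q_2+5q_3\geq1/3$.
Its derivative is at most $-q_3-3(q_1-q_2)\leq-1/15$.

If the piece $3|q|_1-9q_3$ attains the maximum, then $q_2\geq1/3+2q_3$ and $q_3\leq1/9$.
Its derivative is at most $-3q_2+9q_3\leq-2/3$ when compartment $3$ heads the cascade, and at most $-9(q_2-q_3)\leq-3$ otherwise.

Since $2|q|_1\leq V(q)\leq4|q|_1$, every system \eqref{eq:C} with values in $\F$ satisfies $|\phi(t,\xi)|_1\leq2e^{-t/60}|\xi|_1$.

Certificates of this kind do not scale.
For $n=100$, Theorem~\ref{thm:lower} shows that the system $\dot x=f_A(x)x$ needs more than $10^{27}$ linear, $10^{15}$ quadratic, $10^{10}$ cubic, or $10^{7}$ quartic pieces.

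\section{Conclusion}\label{sec:conclusion}
We have studied compartmental systems whose matrix ranges over a compact set of nonsingular compartmental matrices.
Piecewise linear Lyapunov functions always exist for them, but the single piece of \cite{wiersdalen} has to be replaced by about $2^n$ pieces in the worst case.
Using degree $d\leq n/(2\log_2n)$ divides the exponent by a factor of order $d$, and by no more.
The base of the exponential is $1+1/d$ for $d\leq3$.
Its exact value for $d\geq4$ is not determined here.

\appendix
\subsection{Notation}
\begin{center}
\begin{tabular}{ll}
Symbol & Meaning\\ \hline
$\F$ & Compact set of nonsingular compartmental matrices\\
$\Set_n$, $\Delta$ & States of mass at most one, and of mass one\\
$\Delta_S$ & Face of $\Delta$ spanned by $e_j$, $j\in S$\\
$N$, $d$ & Number of pieces and bound on their degree\\
$A^{hi}$, $B^{hi}$ & Matrices defined in \eqref{eq:A} and \eqref{eq:B}\\
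$\omega_p(S)$ & The oscillation $\osc_{\Delta_S}p$\\
$\Hy_k$ & A $(k,d)$-cover
\end{tabular}
\end{center}

\subsection{Supporting Lemmas}
The first two lemmas are classical.

\begin{lemma}[\cite{fife72,jacquez93}]\label{lem:trap}
A compartmental matrix $F\in\R^{n\times n}$ is nonsingular if and only if, for every nonempty $S\subset[n]$, there are $j\in S$ and $i\in\{0,\dots,n\}\setminus S$ with $F_{ij}>0$.
\end{lemma}

In particular, convex combinations of nonsingular compartmental matrices are nonsingular.

\begin{lemma}[Markov and Chebyshev, see {\cite[Section 5.1]{borwein95}}]\label{lem:markov}
If $g$ is a real polynomial in one variable of degree at most $d$ and $0<\rho\leq1$, then
\[
\max_{[0,1]}|g'|\leq d^2\osc_{[0,1]}g,\qquad |g(1)|\leq(4/\rho)^d\max_{[0,\rho]}|g| .
\]
\end{lemma}

The next lemma finds, in each face, a patch of controlled size that is governed by one piece.

\begin{lemma}\label{lem:patch}
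Let $V:\Set_{n'}\to\R$ be of type $(N,d)$, and let $J:\R^n\to\R^{n'}$ be affine with $J(\Delta)\subset\Set_{n'}$.
Let $S\subset[n]$ be nonempty and $0<r<1/(2d^2N^4)$.
Then there are a piece $P$, an open subset $\Omega$ of $\R^{n'}$ contained in $\Set_{n'}$, and $z\in\Delta_S$ such that $V=P$ on $\Omega$ and
\[
J(\Sigma)\subset\overline\Omega,\qquad\text{where }\Sigma:=(1-r)z+r\Delta_S .
\]
\end{lemma}

\begin{proof}
We may assume that the pieces are distinct.
Then $Q:=\prod_{k<l}(P_k-P_l)$ is a nonzero polynomial of degree at most $D:=dN^2$.
Let $G$ be the set of interior points of $\Set_{n'}$ at which $Q\neq0$.
The sets $\{V=P_k\}\cap G$ are relatively closed and partition $G$.
Hence $V$ equals one piece on each connected component of $G$.

Fix $c\in G$ and expand
\[
Q\big((1-s)J(q)+sc\big)=\sum_l s^lQ_l(q),\qquad \deg Q_l\leq D .
\]
Setting $s=1$ shows that some $Q_l$ does not vanish identically on $\Delta_S$.
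Take the least such $l$, and let $z$ maximize $|Q_l|$ over $\Delta_S$.
For $y\in\Delta_S$, Lemma~\ref{lem:markov} on the segment from $z$ to $y$ gives
\[
|Q_l(z+r(y-z))-Q_l(z)|\leq2D^2r\,|Q_l(z)|<|Q_l(z)| .
\]
So $Q_l$ has no zero on the compact set $\Sigma$.
For small $s_0>0$, the connected set $\{(1-s)J(q)+sc: q\in\Sigma,\ 0<s<s_0\}$ therefore lies in $G$.
Let $\Omega$ be the component of $G$ that contains it.
\end{proof}

For a polynomial $p$ on $\R^n$, write $\omega_p(S):=\osc_{\Delta_S}p$.
Call $S\subset[n]$ \emph{steep} for $p$ if $1\in S$ and
\begin{equation}\label{eq:steep}
2\cdot3^n\,\omega_p(S)<\omega_p(S\cup\{i\})\qquad\text{for all }i\in[n]\setminus S .
\end{equation}
The last step of the following proof is the branching argument that bounds the number of minimal solutions of a Boolean formula with short clauses, as in \cite{hastad95}.

\begin{lemma}\label{lem:count}
Let $d\geq1$.
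A polynomial of degree at most $d$ has at most $d^t$ steep sets with $n-t$ elements.
\end{lemma}

\begin{proof}
Subtract a constant so that $p(e_1)=0$.
Then multiply the monomials of $p$ by powers of $\one\T q$ so that $p$ becomes homogeneous of degree $d$.
Neither step changes $\omega_p$.
For nonempty $T\subset[n]$, put
\[
\mu(T):=\max_{\Delta_T}|p|,\qquad \nu(T):=\max\{\mu(U):U\subset T,\ 1\leq|U|\leq d\}.
\]

We claim that $\mu(T)\leq3^n\nu(T)$.
Let $q\in\Delta_T$, and let $q_U$ be $q$ with the coordinates outside $U$ set to zero.
By inclusion--exclusion, the terms of $p$ whose set of variables is exactly $E$ sum to $\sum_{U\subset E}(-1)^{|E\setminus U|}p(q_U)$.
Therefore
\[
p(q)=\sum_{E\subset T,\ |E|\leq d}\ \sum_{U\subset E}(-1)^{|E\setminus U|}p(q_U).
\]
There are at most $3^n$ terms.
Each is at most $\nu(T)$ in absolute value, by homogeneity and $|q_U|_1\leq1$.
This proves the claim.

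Let $S$ be steep and $i\notin S$.
Since $p(e_1)=0$ and $1\in S$, we have $\nu(S)\leq\mu(S)\leq\omega_p(S)$.
By the claim, $\omega_p(S\cup\{i\})\leq2\cdot3^n\nu(S\cup\{i\})$.
Thus \eqref{eq:steep} gives $\nu(S)<\nu(S\cup\{i\})$, and so $\nu(S)<\nu(T)$ whenever $T\supsetneq S$.

For each nonempty $T$, fix a set $U(T)$ that attains the maximum defining $\nu(T)$.
If $S$ is steep and $T\supsetneq S$, then $U(T)$ has an element outside $S$.
Every steep set with $n-t$ elements can thus be reached from $[n]$ in $t$ steps, each of which deletes from the current set $T$ an element of $U(T)$.
There are at most $d^t$ such sequences of steps.
\end{proof}

The last lemma supplies the covers.
It is only a tool here, and we claim no novelty for it.
Disjoint complete blocks, as used in part \emph{ii)}, are standard \cite{cochefert15,gkp24,gurumukhani26}, and so is covering by random relabelings \cite{gkp24}.
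For large $d$, such blocks lose a factor $\log d$ in the exponent.
The analogous loss for nonmonotone depth-three circuits was removed in \cite{lecomte26}.
Part \emph{i)} needs monotone tests instead, and builds them from the idea of estimating the size of a set by an extreme random label \cite{cohen97}.

\begin{lemma}\label{lem:covers}
Let $1\leq k<n$.

i) For $1\leq d\leq n$, there is a $(k,d)$-cover with at most $n2^{126n/d}$ members.

ii) For $d\in\{1,2,3\}$, there is a strong $(k,d)$-cover with at most $\lceil3n(1+1/d)^n\rceil$ members.
\end{lemma}

\begin{proof}
For $d=1$, take for each $k$-element set $S$ the hypergraph with edges $\{i\}$, $i\notin S$.
This proves both parts for $d=1$, so let $d\geq2$.

We first prove \emph{i)}.
Put $b:=\lfloor d/2\rfloor\geq d/3$, and let $m$ be the least power of two with $mb\geq n$.
Then $2\leq m\leq6n/d$.
Split $[n]$ into $m$ blocks of size at most $b$, possibly empty, and place them at the leaves of a complete binary tree.
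Leaves have height zero.
For a node $u$ of height $j$ other than the root, let $X_u$ be the union of the blocks below $u$, and set
\[
L_u:=2^jb\geq|X_u|,\qquad \kappa_u:=\lfloor b/2^{j+1}\rfloor,\qquad \sigma_u:=17\cdot4^j .
\]

We define a random estimate $c_u(S)$ of $|S\cap X_u|$ for $S\subset[n]$.
If $\kappa_u=0$, let $c_u:=0$.
Otherwise, let $*$ be an extra symbol.
Attach to the tuples $\tau\in(X_u\cup\{*\})^{\kappa_u}$ independent variables $Z_\tau$ with $\Pr(Z_\tau\leq z)=\exp(-z^{-\kappa_u})$ for $z>0$, and let
\[
c_u(S):=\Big\lfloor\min\Big\{L_u+1,\ \max_{\tau\in((S\cap X_u)\cup\{*\})^{\kappa_u}}Z_\tau\Big\}\Big\rfloor-1 .
\]
In both cases $c_u$ is nondecreasing in $S$ and depends only on $S\cap X_u$.
Moreover, $c_u(S)=c_u(E)$ for some $E\subset S\cap X_u$ with $|E|\leq\kappa_u$.

For each fixed $S$, the error $\delta_u(S):=c_u(S)-|S\cap X_u|$ satisfies
\begin{equation}\label{eq:error}
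\mathbb E|\delta_u(S)|\leq\sigma_u .
\end{equation}
Indeed, if $\kappa_u=0$, then $|\delta_u(S)|\leq L_u<2\cdot4^j$.
Otherwise the maximum in $c_u(S)$ has the law of $(|S\cap X_u|+1)Y^{-1/\kappa_u}$, where $Y$ is exponential with mean one.
We have $|y-y'|\leq(L_u+1)|\ln(y/y')|$ for $y,y'\in(0,L_u+1]$, as well as $\mathbb E|\ln Y|\leq2$ and $\kappa_u\geq b/2^{j+2}$.
Hence $\mathbb E|\delta_u(S)|\leq1+2(L_u+1)/\kappa_u\leq1+16\cdot4^j$, which proves \eqref{eq:error}.

For a leaf $a$, let $\co(a)$ consist of the siblings of $a$ and of its ancestors.
The sets $X_a$ and $X_u$, $u\in\co(a)$, partition $[n]$.
Define the nondecreasing set function
\begin{equation}\label{eq:psi}
\psi_a(S):=|S\cap X_a|+\sum_{u\in\co(a)}c_u(S)=|S|+\sum_{u\in\co(a)}\delta_u(S).
\end{equation}
Its value at any set is attained on a subset with at most $b+\sum_{j\geq0}b/2^{j+1}\leq d$ elements.
Let
\[
H(S):=\{E\subset[n]:|E|\leq d,\ \psi_a(E)>\psi_a(S)\text{ for some leaf }a\}.
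\]
By monotonicity, no subset of $S$ belongs to $H(S)$.
If $i\in X_a\setminus S$, then $\psi_a(S\cup\{i\})=\psi_a(S)+1$, so $S\cup\{i\}$ contains an edge.
Thus $S$ is maximal independent in $H(S)$.

Call $S$ \emph{typical} if $\sum_u|\delta_u(S)|/\sigma_u\leq4m$.
The tree has fewer than $2m$ nodes, so by \eqref{eq:error} each $S$ is typical with probability at least $1/2$.
For a fixed draw of the labels and $|S|=k$, equation \eqref{eq:psi} shows that $H(S)$ is determined by the integer vector $(\delta_u(S))_u$.
There are $m2^{-j}$ nodes of height $j$, so the number of such vectors arising from typical sets is at most
\[
e^{4m}\prod_u\sum_{z\in\mathbb Z}e^{-|z|/\sigma_u}\leq e^{4m}\prod_u(1+2\sigma_u)\leq e^{4m}35^{2m}4^{2m}\leq2^{21m}.
\]
Make $n$ independent draws.
Since $\binom nk2^{-n}<1$, with positive probability every $k$-element set is typical for at least one of them.
The hypergraphs $H(S)$ of the typical $k$-element sets then form a cover with at most $n2^{21m}\leq n2^{126n/d}$ members.

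Now we prove \emph{ii)}.
An \emph{$(s,\alpha)$-block} is a set of $s$ vertices with all its $(\alpha+1)$-element subsets as edges.
Its largest independent sets have $\alpha$ elements, and there are $\binom s\alpha$ of them.
For $0<\pi<1$, call $\binom s\alpha\pi^\alpha(1-\pi)^{s-\alpha}$ its \emph{weight}.
Select a row of the following table according to $d$ and $k/n$.
\begin{center}
\begin{tabular}{ccccc}
$d$ & $k/n$ & blocks & $\pi$ & weights\\ \hline
2 & $[0,1/2]$ & $(1,0),\ (2,1)$ & $1/3$ & $2/3,\ 4/9$\\
2 & $[1/2,1]$ & $(2,1),\ (1,1)$ & $2/3$ & $4/9,\ 2/3$\\
3 & $[0,2/5]$ & $(1,0),\ (5,2)$ & $1/4$ & $3/4,\ 135/512$\\
3 & $[2/5,1/2]$ & $(5,2),\ (4,2)$ & $1/2$ & $5/16,\ 3/8$\\
3 & $[1/2,2/3]$ & $(4,2),\ (3,2)$ & $3/5$ & $216/625,\ 54/125$\\
3 & $[2/3,1]$ & $(3,2),\ (1,1)$ & $3/4$ & $27/64,\ 3/4$
\end{tabular}
\end{center}
Each listed weight is at least $(1+1/d)^{-s}$.
If $d=2$ or $k$ is even, then $[n]$ can be partitioned into blocks of the two listed kinds so that the $\alpha$'s sum to $k$.
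If $d=3$ and $k$ is odd, do this for $(n-1,k-1)$ and add a $(1,1)$-block, whose weight is $\pi\geq\frac13\cdot\frac34$.

The resulting hypergraph has rank at most $d$ and no independent set with more than $k$ elements.
Since $\binom nk\pi^k(1-\pi)^{n-k}\leq1$, the fraction of $k$-element sets that are independent is at least the product of the weights.
This product is at least $\frac13(1+1/d)^{-n}$.
Take $\lceil3n(1+1/d)^n\rceil$ independent uniformly random relabelings of the hypergraph.
A given $k$-element set is independent in none of them with probability at most $e^{-n}$.
As $\binom nke^{-n}<1$, some choice of relabelings is a strong cover.
\end{proof}

\subsection{Proofs of the Main Results}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
Let $f$ be $f_A$ or $f_B$, and let $n'$ be $n$ or $22n$ accordingly.
In $A^{hi}$ and in $B^{hi}$, every compartment has a path to $i$, and $i$ leaks.
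By Lemma~\ref{lem:trap}, the convex hull of either family is a compact set of nonsingular compartmental matrices.
The function $f$ takes its values in that hull and is real analytic.
Solutions are therefore unique and global, and they stay nonnegative because the off-diagonal entries of $f$ are nonnegative.
So Assumption~\ref{A1} holds.

Let $V$ be a Lyapunov function of type $(N,d)$ on $\Set_{n'}$, and put $R:=e^{n/d}$.
If $nN\geq R$, then \eqref{eq:lower} holds.
Assume from now on that $nN<R$.
Then $R>3$ and $d<n$, and $r:=R^{-4}$ satisfies
\begin{equation}\label{eq:r}
r<\frac1{2d^2N^4},\qquad \frac1r\leq e^{4n},\qquad \Big(\frac8r\Big)^d\leq R^{6d}=e^{6n}.
\end{equation}

\emph{Step 1: reduction to $\Delta$.}
Define $J(q):=q/2$ if $f=f_A$, and $J(q):=\frac12(q,2^{-1},2^{-2},\dots,2^{-21n})$ if $f=f_B$.
Then $J(\Delta)\subset\Set_{n'}\setminus\{0\}$ and $2\ell(J(q))=\ell(q)$.
For $q\in\Delta$ with $q_i=0$,
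\begin{equation}\label{eq:field}
A^{hi}J(q)=\tfrac12w,\quad\text{respectively}\quad B^{hi}J(q)=\tfrac12(w,0),\qquad w:=(1-\epsilon)e_h+\epsilon e_i-q .
\end{equation}
For $B^{hi}$, this holds because each added compartment is in balance and $\sum_{k=1}^{21n}2^{-k}=1-\epsilon$.

Fix $S\subset[n]$ with $1\in S$ and $2\leq|S|<n$.
Let $P$, $\Omega$, $z$, and $\Sigma$ be given by Lemma~\ref{lem:patch}, and put $p:=P\circ J$.
We will show that $S$ is steep for $p$.

Differentiating \eqref{eq:decay} at $t=0$ gives $\nabla P(x)f(x)x\leq-\lambda V(x)$ on $\Omega$, and hence on $\overline\Omega$.
In particular,
\begin{equation}\label{eq:strict}
\nabla P(x)f(x)x<0,\qquad x\in J(\Sigma).
\end{equation}
This is the only use of \eqref{eq:decay}.
In the setting of Remark~\ref{rem:switched}, inequality \eqref{eq:strict} holds with each $B^{hi}$ in place of $f(x)$, and so it also holds for $f_B$.

\emph{Step 2: $p$ barely increases along $\Sigma$.}
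Fix $i\in[n]\setminus S$, and put $\omega:=\omega_p(S\cup\{i\})$ and $u_j(q):=\nabla p(q)(e_j-q)$.
Each $u_j$ is a polynomial of degree at most $d$.
Lemma~\ref{lem:markov} on the segment from $q$ to $e_j$ gives
\begin{equation}\label{eq:u}
|u_j(q)|\leq d^2\omega,\qquad q\in\Delta_S,\quad j\in S\cup\{i\}.
\end{equation}

Let $q\in\Sigma$ and $h\in S$.
Since $|S|\geq2$, we have $\osc_\Sigma\ell\geq r$, so some $y\in\Sigma$ satisfies $|\ell(y)-\ell(q)|\geq r/2$.
As $s$ runs over $[0,2\epsilon/r]\subset[0,1]$, the number $\ell(q+s(y-q))/\epsilon$ covers a full period of $\theta$.
For some such $s$, the point $q':=q+s(y-q)\in\Sigma$ therefore has $f(J(q'))$ equal to $A^{hi}$, respectively $B^{hi}$.
By \eqref{eq:field} and \eqref{eq:strict},
\[
(1-\epsilon)u_h(q')+\epsilon u_i(q')<0 .
\]
Together with \eqref{eq:u}, this shows that $\omega>0$ and $u_h(q')\leq2\epsilon d^2\omega$.
Lemma~\ref{lem:markov}, applied to $u_h$ on the segment from $q$ to $y$, gives $|u_h(q)-u_h(q')|\leq4d^4\epsilon\omega/r$.
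Hence $u_h(q)\leq\beta:=6d^4\epsilon\omega/r$.
Taking convex combinations over $h\in S$, we obtain
\begin{equation}\label{eq:beta}
\nabla p(q)(y-q)\leq\beta\qquad\text{for all }q\in\Sigma,\ y\in\Delta_S .
\end{equation}

\emph{Step 3: $p$ is nearly constant on $\Delta_S$.}
Let $c_S$ be the barycenter of $\Delta_S$, and put
\[
\Sigma':=(1-r)z+\tfrac r2c_S+\tfrac r2\Delta_S\subset\Sigma .
\]
Let $q,y,y'\in\Sigma'$.
For $j\in S$ we have $q_j\geq r/(2n)$ and $|y_j-y'_j|\leq r/2$, so $q+(y-y')/n\in\Delta_S$.
By \eqref{eq:beta}, $\nabla p(q)(y-y')\leq n\beta$.
Integrating from $y'$ to $y$ gives $\osc_{\Sigma'}p\leq n\beta$.

Write $\Sigma'=(1-\frac r2)z'+\frac r2\Delta_S$ with $z'\in\Delta_S$.
For $y\in\Delta_S$ and $0\leq s\leq r/2$, the point $z'+s(y-z')$ lies in $\Sigma'$.
The second inequality of Lemma~\ref{lem:markov} then yields $|p(y)-p(z')|\leq(8/r)^dn\beta$.
By \eqref{eq:r},
\[
2\cdot3^n\,\omega_p(S)\leq24\cdot3^nn^5e^{10n}\epsilon\,\omega\leq\Big(\frac{9e^{12}}{2^{21}}\Big)^n\omega<\omega ,
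\]
where we used $24\leq3^n$ and $n^5\leq e^{2n}$.
Since $i\notin S$ was arbitrary and $p$ does not depend on $i$, the set $S$ is steep for $p$.

\emph{Step 4: counting.}
Let $1\leq t\leq n-2$.
There are $\binom{n-1}t$ sets of size $n-t$ that contain $1$, and each is steep for one of the $N$ polynomials $P_k\circ J$.
Lemma~\ref{lem:count} gives $N\geq\binom{n-1}td^{-t}$.
This inequality is trivial for $t=0$ and $t=n-1$.
Summing over $t=0,\dots,n-1$ gives $nN\geq(1+1/d)^{n-1}$.
\qed

\subsubsection{Proof of Proposition~\ref{prop:cover}}
We construct a function $W$ on $\Delta$ that increases whenever no mass leaks, and subtract it from a large multiple of the mass.
Correcting a weak Lyapunov function by a hierarchy of auxiliary functions is in the spirit of Matrosov's method \cite{loria05}.

\emph{Step 1: the pieces.}
Call a polynomial $w$ \emph{good} at $q\in\Delta$ if $\nabla w(q)Fq>0$ for every $F\in\F$ with $\one\T Fq=0$.
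Since $\F$ is compact, the points at which $w$ is good form a relatively open subset of $\Delta$.
If $q$ has support $[n]$, then $\one\T Fq<0$ for all $F\in\F$ by Lemma~\ref{lem:trap}, so every polynomial is good at $q$.

For a hypergraph $H$ of rank at most $d$, define
\[
P_H(q):=\sum_{E\in H}(\one\T q)^{d-|E|}\prod_{j\in E}q_j .
\]
On $\Delta$, this polynomial is nonnegative, and it vanishes exactly at the points with independent support.

Suppose that the support $S$ of $q\in\Delta$ is maximal independent in $H$.
Then $\partial_jP_H(q)=0$ for $j\in S$, because every edge has an element outside $S$.
Also $\partial_iP_H(q)>0$ for $i\in[n]\setminus S$, because $S\cup\{i\}$ contains an edge.
Let $F\in\F$ satisfy $\one\T Fq=0$, so that $F_{0j}=0$ for all $j\in S$.
We have $(Fq)_i\geq0$ for all $i\in[n]\setminus S$, and by Lemma~\ref{lem:trap} the inequality is strict for at least one such $i$.
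Hence $P_H$ is good at $q$.

\emph{Step 2: gluing.}
We define continuous functions $n\equiv W_0\geq W_1\geq\dots\geq W_{n-1}$ on $\Delta$ such that
\begin{equation}\label{eq:ind}
W_k(q)\leq k\quad\text{whenever the support of $q$ has at most $k$ elements.}
\end{equation}
For $k=0$ this condition is vacuous.
Let $1\leq k<n$, and suppose that $W_{k-1}$ has been defined.
Every point of the compact set $K:=\{q\in\Delta:W_{k-1}(q)\geq k\}$ has at least $k$ positive coordinates.

For each $k$-element set $S$, let $\Hy(S)$ be the nonempty family of those $H\in\Hy_k$ in which $S$ is maximal independent.
For $\eta>0$, put
\[
U_S:=\Big\{q\in K:\sum_{i\notin S}q_i\leq\eta\Big\}.
\]
As $\eta\downarrow0$, these compact sets decrease to $K\cap\Delta_S$, all of whose points have support exactly $S$.
By Step 1 we can therefore fix $\eta>0$ such that
\begin{itemize}
\item the sets $U_S$ with $|S|=k$ are pairwise disjoint;
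\item $q_j>0$ for all $q\in U_S$ and $j\in S$;
\item $P_H$ is good at every point of $U_S$ for all $H\in\Hy(S)$.
\end{itemize}
On the compact part of $U_S$ where $\sum_{i\notin S}q_i=\eta$, the support of $q$ strictly contains $S$.
So $P_H>0$ there for $H\in\Hy(S)$.
Choose $C_k>0$ so large that
\[
w_{k,H}(q):=k(\one\T q)^d+C_kP_H(q)
\]
is at least $n$ on that part, for all $S$ and all $H\in\Hy(S)$.
Define
\[
W_k:=\min\Big\{W_{k-1},\ \min_{H\in\Hy(S)}w_{k,H}\Big\}\ \text{ on each }U_S,\qquad W_k:=W_{k-1}\ \text{ elsewhere.}
\]

At a boundary point of $U_S$ relative to $\Delta$, either $W_{k-1}=k$ or $\sum_{i\notin S}q_i=\eta$.
In both cases $W_k=W_{k-1}$ at that point, so $W_k$ is continuous.
To check \eqref{eq:ind}, let $q$ have at most $k$ positive coordinates.
If $q\notin K$, then $W_k(q)<k$.
If $q\in K$, its support $S$ has exactly $k$ elements, $q\in U_S$, and $w_{k,H}(q)=k$ for $H\in\Hy(S)$.
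This completes the induction.

Put $W:=W_{n-1}$ and $w_*(q):=n(\one\T q)^d$.
By \eqref{eq:ind}, the points where $W=w_*$ have support $[n]$.
The set $\{W=w_*\}$ and the sets $\{q\in U_S:W(q)=w_{|S|,H}(q)\}$ with $H\in\Hy(S)$ form a finite cover of $\Delta$ by compact sets.
On each such set $\Gamma$, the function $W$ equals a homogeneous polynomial $w$ of degree $d$ that is good at every point of $\Gamma$.
At most $1+\sum_k|\Hy_k|$ polynomials occur.

\emph{Step 3: decay.}
For a constant $M>n$, define $V(0):=0$ and
\[
V(q):=|q|_1^d\big(M-W(q/|q|_1)\big),\qquad q\in\R^n_+\setminus\{0\}.
\]
This function is continuous, and it is positive away from the origin.
On the closed cone generated by $\Gamma$, it equals the homogeneous polynomial $P(q):=M(\one\T q)^d-w(q)$.
For $(q,F)\in\Gamma\times\F$,
\begin{equation}\label{eq:dV}
\nabla P(q)Fq=Md\,\one\T Fq-\nabla w(q)Fq ,\qquad \one\T Fq\leq0 .
\end{equation}
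Consider the compact subset of $\Gamma\times\F$ on which $\nabla w(q)Fq\leq0$.
There $\one\T Fq$ is negative because $w$ is good, and so it is bounded away from zero.
For large $M$, the derivative in \eqref{eq:dV} is thus negative on all of $\Gamma\times\F$, for every $\Gamma$.
By compactness and homogeneity, there is $\lambda>0$ such that $\nabla P(q)Fq\leq-\lambda V(q)$ on each cone, for all $F\in\F$.

Let $x$ solve \eqref{eq:C}, and fix $t\geq0$.
Choose $t_l\downarrow t$ along which the upper right Dini derivative $D^+(V\circ x)(t)$ is attained.
After passing to a subsequence, all $x(t_l)$ lie in one of the closed cones, which then also contains $x(t)$.
With $P$ the piece of that cone,
\[
D^+(V\circ x)(t)=\nabla P(x(t))\,\dot x(t)\leq-\lambda V(x(t)).
\]
Since $V\circ x$ is continuous, \eqref{eq:decay} follows.

\emph{Step 4: strong covers.}
Suppose that the covers are strong.
At stage $k$ of Step 2, fix $H\in\Hy_k$.
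The support of any zero of $P_H$ in $K$ is independent and has at least $k$ elements.
It is therefore a $k$-element set $S$ with $H\in\Hy(S)$.
So $P_H$ is positive on the compact set
\[
\Big\{q\in K:\sum_{i\notin S}q_i\geq\eta\text{ for every $k$-element set $S$ with }H\in\Hy(S)\Big\}.
\]
When choosing $C_k$, require also that $w_{k,H}\geq n$ on this set, for each $H\in\Hy_k$.
Outside $K$ we have $w_{k,H}\geq k>W_{k-1}$.
It follows that $W_k=\min\{W_{k-1},\min_{H\in\Hy_k}w_{k,H}\}$ on all of $\Delta$.
Hence $W$ is the minimum of $w_*$ and all the $w_{k,H}$, and $V$ is the maximum of its pieces.
\qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}
Apply Proposition~\ref{prop:cover} to the covers of Lemma~\ref{lem:covers}.
In case \emph{i)}, the number of pieces is at most $1+(n-1)n2^{126n/d}\leq n^22^{126n/d}$.
In case \emph{ii)}, it is at most $1+(n-1)\big(3n(1+1/d)^n+1\big)\leq3n^2(1+1/d)^n$.
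\qed

\subsubsection{Proof of Corollary~\ref{cor}}
The first statement follows from Theorem~\ref{thm:lower} for $f_A$ and part \emph{ii)} of Theorem~\ref{thm:upper}.
For the second, we have $\log_2(1+1/d)\geq1/d$ and $\log_2n\leq n/(2d)$.
Theorem~\ref{thm:lower} and part \emph{i)} of Theorem~\ref{thm:upper} then give
\[
\frac n{4d}\leq\frac{n-1}d-\frac n{2d}\leq\log_2N(n,d)\leq\frac nd+\frac{126\,n}d ,
\]
where the first inequality uses $n\geq4$.
\qed

\end{document}
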